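# Semismooth implicit functions without a calmness estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Kruse states that a function between normed spaces is generalized semismooth at a point if its generalized derivative is uniformly consistent there, the function is continuous there, and either its increments or their linear approximations grow at most linearly. The original proof first establishes calmness by an absorption argument and then estimates the remainder. We prove the full theorem, including all orders $\alpha>0$, by dividing one triangle inequality by a power of the remainder. The calmness step is not needed.

**Key words.** Semismoothness, implicit functions, uniform consistency, calmness, generalized derivatives

**AMS subject classifications.** 47J07, 49J52

## 1 Introduction

The subject of this note is Kruse's theorem on the semismoothness of a given implicit function, [Kru18, Theorem 2], together with its version for equations $F(x,y)=0$, [Kru18, Corollary 1]. We give a simpler proof under the same hypotheses and with the same conclusions.

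Semismoothness goes back to Mifflin [Mif77] and to Qi and Sun [QS93]. Its infinite-dimensional variants, cf. [CNQ00, HPUU09], underlie the local analysis of Newton's method for nonsmooth operator equations. In finite dimensions, semismooth inverse and implicit functions are treated in [Sun01, Gow04, MSZ05]. In [Sun01], for instance, Clarke's theorem supplies a Lipschitz continuous implicit function before its remainder is studied. More recently, Gfrerer and Outrata [GO24] have considered continuous selections of solution maps of inclusions, again in finite dimensions. Kruse's theorem holds in arbitrary normed spaces, on arbitrary domains, and without Lipschitz continuity. His proof is the only one that we know at this level of generality.

Let us describe the difficulty. Denote by $h$ the increment of the argument of the implicit function $g$, by $k$ the increment of its value, and by $r$ the size of the remainder. The hypothesis makes $r$ small relative to $d=\|(h,k)\|$, whereas the conclusion requires $r$ to be small relative to $\|h\|$. The proof in [Kru18], like the usual proof of differentiability in the classical implicit function theorem, therefore starts by showing that $g$ is calm, i.e., $\|k\|=O(\|h\|)$. Unless calmness is assumed, this requires applying the hypothesis with a fixed tolerance, shrinking the neighborhood, and absorbing a term $\frac12\|k\|$. A second application of the hypothesis then gives the result.

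We compare both $d$ and $\|h\|$ with $r$, so we never have to bound $d$ by a multiple of $\|h\|$. The growth assumption and the triangle inequality give constants $K,C_W>0$ with

$$K\,\frac{\|h\|}{r}\;\ge\;\frac{d}{r}-C_W .$$

The hypothesis says that the right-hand side tends to infinity, and the conclusion says that the left-hand side does. For order $\alpha$ we divide by $r^{1/(1+\alpha)}$ instead of $r$.

The definitions, the statements of Theorem 1 and Corollary 1, the triangle inequality we start from, and the identity that reduces the corollary to the theorem are all taken from [Kru18]. Passing to reciprocal quotients is familiar from the rule for differentiating the inverse of a function of one real variable. Our contribution is the observation that division by the remainder eliminates the first and longer of the two steps in Kruse's proof. No result from the literature is used in the proofs.

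Section 2 contains the definitions and the proof. Section 3, which is not needed for Kruse's theorem, records what else the same inequality yields. Section 4 concludes.

As for notation, $\mathcal L(X,Y)$ is the space of bounded linear operators from $X$ to $Y$, and $\rightrightarrows$ marks a set-valued mapping. Limits and the symbols $o$ and $O$ refer to points of the given domain that tend to the base point and differ from it. At an isolated base point such statements hold vacuously.

## 2 Semismoothness of a given implicit function

**Standing assumption.** *Throughout, $X$, $Y$, $Z$ are normed linear spaces, and $W:=X\times Y$ carries a norm for which there is $C_W>0$ with*

$$\|(x,y)\|_W\le C_W\big(\|x\|_X+\|y\|_Y\big)\qquad\text{for all }(x,y)\in W.$$

### 2.1 Semismoothness and consistency

We recall two notions from [Kru18]. The second one was motivated there by a condition of Schiela [Sch08].

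**Definition 1 (Generalized semismoothness).** Let $\bar x\in N_X\subset X$ and $g:N_X\to Y$, and let $\partial g:N_X\rightrightarrows\mathcal L(X,Y)$ have nonempty images. Then $g$ is *generalized semismooth at $\bar x$ with respect to $\partial g$* iff

$$\sup_{M\in\partial g(x)}\|g(x)-g(\bar x)-M(x-\bar x)\|_Y=o(\|x-\bar x\|_X)\qquad\text{as }x\to\bar x .$$

It has this property *of order $\alpha>0$* iff the supremum is $O(\|x-\bar x\|_X^{1+\alpha})$.

If, in addition, $N_X$ is a neighborhood of $\bar x$ on which $g$ is continuous, then $g$ is *semismooth at $\bar x$ in the sense of Ulbrich*. For this notion only orders in $(0,1]$ are considered.

*Remark.* Ulbrich's notion is formulated for Banach spaces in [HPUU09, Section 2.4.4]. As in [Kru18, Theorem 2], we use the term without requiring completeness.

**Definition 2 (Uniform consistency).** Let $\bar w=(\bar x,\bar y)\in N_W\subset W$, and let $G:N_W\rightrightarrows\mathcal L(X,Y)$ have nonempty images. Then $G$ is *uniformly consistent at $\bar w$* iff

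$$\sup_{M\in G(w)}\|y-\bar y-M(x-\bar x)\|_Y=o(\|w-\bar w\|_W)\qquad\text{as }w=(x,y)\to\bar w .$$

It has this property *of order $\alpha>0$* iff the supremum is $O(\|w-\bar w\|_W^{1+\alpha})$.

### 2.2 Semismoothness through division by the remainder

We can now state and prove the main result.

**Theorem 1 (Cf. Theorem 2 in [Kru18]).** *Let $\bar x\in N_X\subset X$, $g:N_X\to Y$, and $\bar w:=(\bar x,g(\bar x))$. Let $N_W\subset W$ contain the graph of $g$, let $G:N_W\rightrightarrows\mathcal L(X,Y)$ have nonempty images, and put $\partial g(x):=G(x,g(x))$. Assume that $G$ is uniformly consistent (of order $\alpha$) at $\bar w$ and that, for some $L>0$, one of the following holds:*

- *(i) $\|g(x)-g(\bar x)\|_Y\le L\|x-\bar x\|_X$ for all $x\in N_X$;*
- *(ii) $g$ is continuous at $\bar x$, and $\|M(x-\bar x)\|_Y\le L\|x-\bar x\|_X$ for all $x\in N_X$ and $M\in\partial g(x)$.*

*Then, with respect to $\partial g$, the function $g$ is generalized semismooth (of order $\alpha$) at $\bar x$. If $N_X$ is a neighborhood of $\bar x$ on which $g$ is continuous, then $g$ is also semismooth (of order $\min\{\alpha,1\}$) at $\bar x$ in the sense of Ulbrich.*

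*Proof.* For $x\in N_X\setminus\{\bar x\}$ write

$$h:=x-\bar x,\qquad k:=g(x)-g(\bar x),\qquad d:=\|(h,k)\|_W,\qquad r:=\sup_{M\in\partial g(x)}\|k-Mh\|_Y. \tag{1}$$

Under either assumption, $d\to0$ as $x\to\bar x$. Consistency therefore gives $r=o(d)$, respectively $r=O(d^{1+\alpha})$. In particular, $r$ is finite near $\bar x$ and tends to $0$. Points with $r=0$ satisfy the asserted estimates trivially, so we disregard them.

Either assumption gives $\|k\|_Y\le L\|h\|_X+r$, hence $d\le K\|h\|_X+C_Wr$ with $K:=C_W(1+L)$. Dividing by $r^\theta$, where $\theta\in(0,1]$, we obtain

$$K\,\frac{\|h\|_X}{r^{\theta}}\;\ge\;\frac{d}{r^{\theta}}-C_W\,r^{1-\theta}. \tag{2}$$

If $r=o(d)$, take $\theta=1$. The right-hand side tends to infinity, so $r=o(\|h\|_X)$.

If $r=O(d^{1+\alpha})$, take $\theta=1/(1+\alpha)$. Near $\bar x$ the first term on the right is bounded away from zero, while the second tends to zero. Thus $r^\theta=O(\|h\|_X)$, that is, $r=O(\|h\|_X^{1+\alpha})$.

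The assertion on Ulbrich's notion now holds by definition, since order $\alpha$ implies every smaller order. □

*Remark.* 1) The bound $\|k\|_Y\le L\|h\|_X+r$ is trivial under (i). Under (ii) it follows from $k=Mh+(k-Mh)$ for any $M\in\partial g(x)$, and it is inequality (2) of [Kru18].

2) Under (ii), calmness of $g$ near $\bar x$ is now a consequence of the theorem, because $\|k\|_Y\le L\|h\|_X+r=(L+o(1))\|h\|_X$.

3) Under (i) the earlier proof is already immediate. The simplification is that (ii) needs no further argument.

The version for equations follows by Kruse's reduction, which we include for completeness. We write $D\in\mathcal L(W,Z)$ as $D=(A,B)$, where $A:=D(\cdot,0)$ and $B:=D(0,\cdot)$. Both operators are bounded by the standing assumption.

**Corollary 1 (Cf. Corollary 1 in [Kru18]).** *Let $\bar x\in N_X\subset X$, $g:N_X\to Y$, and $\bar w:=(\bar x,g(\bar x))$. Let $N_W\subset W$ contain the graph of $g$, and let $F:N_W\to Z$. Assume that*

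- *$F(x,g(x))=0$ for all $x\in N_X$;*
- *with respect to some $\partial F$, the mapping $F$ is generalized semismooth (of order $\alpha$) at $\bar w$;*
- *there is $C>0$ such that $B$ is invertible with $\|B^{-1}\|_{\mathcal L(Z,Y)}\le C$ whenever $(A,B)\in\partial F(w)$ and $w\in N_W\setminus\{\bar w\}$.*

*Let $\partial g(\bar x)\subset\mathcal L(X,Y)$ be any nonempty set, and put*

$$\partial g(x):=\big\{-B^{-1}A:\ (A,B)\in\partial F(x,g(x))\big\}\qquad\text{for }x\in N_X\setminus\{\bar x\}.$$

*If (i) or (ii) holds for some $L>0$, then all conclusions of Theorem 1 are valid.*

*Proof.* On the graph of $g$ define $G(x,g(x)):=\partial g(x)$. Let $w=\bar w+(h,k)\neq\bar w$ be a point of the graph, and let $M=-B^{-1}A$ with $D=(A,B)\in\partial F(w)$. Since $F(w)=F(\bar w)=0$, we have

$$\|k-Mh\|_Y=\|B^{-1}(Ah+Bk)\|_Y\le C\,\|F(w)-F(\bar w)-D(w-\bar w)\|_Z .$$

Taking the supremum over $D$ shows that $G$ is uniformly consistent (of order $\alpha$) at $\bar w$. Now apply Theorem 1 with the graph of $g$ in place of $N_W$. □

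## 3 Remainder estimates under weaker growth

The same division gives an explicit constant and allows a weaker growth assumption. The alternative between (i) and (ii) may depend on $x$, it is enough to control one differential at each point, and linear growth may be replaced by Hölder growth.

**Proposition 1.** *Let $\bar x\in N_X\subset X$, let $g:N_X\to Y$ be continuous at $\bar x$, and let $\partial g:N_X\rightrightarrows\mathcal L(X,Y)$ have nonempty images. In the notation (1), assume that there are $\alpha,C,L>0$ and $\gamma\in(0,1]$ such that*

- *$\limsup_{x\to\bar x}\, r/d^{1+\alpha}\le C$;*
- *$\min\big\{\|k\|_Y,\ \inf_{M\in\partial g(x)}\|Mh\|_Y\big\}\le L\|h\|_X^{\gamma}$ for all $x\in N_X\setminus\{\bar x\}$.*

*Then, with $K:=C_W(1+L)$,*

$$\limsup_{x\to\bar x}\frac{r}{\|h\|_X^{\gamma(1+\alpha)}}\le CK^{1+\alpha}. \tag{3}$$

*In particular, if $\gamma(1+\alpha)>1$, then $g$ is generalized semismooth of order $\gamma(1+\alpha)-1$ at $\bar x$ with respect to $\partial g$.*

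*Proof.* As before, $d\to0$ and $r\to0$, and we disregard points with $r=0$. Since $\|k\|_Y\le\|Mh\|_Y+r$ for every $M\in\partial g(x)$, the second assumption gives $\|k\|_Y\le L\|h\|_X^\gamma+r$. For $\|h\|_X\le1$ we have $\|h\|_X\le\|h\|_X^\gamma$, so (2) holds with $\|h\|_X^\gamma$ in place of $\|h\|_X$. With $\theta=1/(1+\alpha)$ it yields

$$\liminf_{x\to\bar x}\,K\,\frac{\|h\|_X^\gamma}{r^\theta}\ge C^{-\theta},$$

which is equivalent to (3). □

In the following examples $X=Y=\mathbb R$, $\bar x=0$, and $\|(x,y)\|_W:=C_W(|x|+|y|)$. The first shows that for $\gamma=1$ the constant in (3) cannot be improved.

**Example 1.** Let $N_X:=\mathbb R$, $g(x):=Lx+x|x|^\alpha$, and $\partial g(x):=\{L\}$. Then $r=|x|^{1+\alpha}$ and $d=K|x|+C_Wr$. Proposition 1 applies with $\gamma=1$ and $C=K^{-(1+\alpha)}$, and both sides of (3) equal $1$.

The second example confirms that calmness is not implicit in the argument, since the argument also applies to functions that are not calm.

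**Example 2.** Let $C_W=1$, $N_X:=[0,1]$, and $g(x):=x^{3/4}+x^{3/2}$. Put $\partial g(x):=\{x^{-1/4}\}$ for $x>0$ and $\partial g(0):=\{0\}$. Then $r=x^{3/2}\le d^2$, so Proposition 1 applies with $\alpha=C=L=1$ and $\gamma=3/4$. It gives generalized semismoothness of order $1/2$ at $0$, which is the exact order with respect to $\partial g$. However, $g(x)/x\to\infty$ as $x\to0$.

## 4 Conclusion

Kruse's theorem follows from the single inequality (2), in which the increments are measured against a power of the remainder. This removes the preliminary calmness estimate and the absorption argument behind it, and it treats both growth assumptions at once. Like the original theorem, our results concern an implicit function that is already given. For conditions that ensure its existence we refer to [Kru18, Section 3].
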